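\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tO}{\widetilde O}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}

\begin{document}

\title[A sharp thinness threshold for directed polymers]{A sharp thinness threshold for directed polymers with non-identically distributed weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study positive temperature directed polymers in rectangles $(N,N^{\alpha})$ with independent, not necessarily identically distributed, weights of mean zero, variance one and uniformly exponential tails. Strong approximation gives GUE Tracy--Widom fluctuations for $\alpha<3/7$. We prove that $3/7$ cannot be improved in this class, even if any prescribed finite number of moments of every weight are Gaussian. For each $\alpha\in(3/7,1)$ we arrange two fixed laws, in a pattern depending on $N$, so that the free energy is asymptotically normal with variance $N^{(3+\alpha)/4+o(1)}$. No weights in the class give a larger variance exponent.
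\end{abstract}

\maketitle

\section{Introduction}

We show that $3/7$ is the exact threshold for Tracy--Widom universality of directed polymers in thin rectangles $(N,N^\alpha)$, when the weights are independent, standardized and light tailed but need not share a common law. Auffinger, Baik and Corwin \cite{ABC} proved universality for i.i.d.\ weights with four moments when $\alpha<3/14$, and observed that stronger moment assumptions give $\alpha<3/7$. Their argument replaces each row by a Brownian motion and makes no essential use of identical distributions. Above $3/7$ we construct weights whose free energy has Gaussian fluctuations of polynomially larger size, and we find the largest possible size.

We work with the following class of environments.

\begin{definition}\label{def:model}
Fix $\alpha\in(0,1)$ and $\beta\in(0,\infty)$, and let $n=\lfloor N^\alpha\rfloor$. An \emph{admissible array} consists, for each $N$, of independent random variables $W_{ij}$, $i\le N$, $j\le n$, such that
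\[
\E W_{ij}=0,\qquad \E W_{ij}^2=1,\qquad \E e^{|W_{ij}|/C_0}\le C_0
\]
for some constant $C_0$. The laws may depend on $i,j$ and $N$. With $S^j(x)=\sum_{i\le x}W_{ij}$, the partition function is
\[
Z_{N,n}=\sum_{1=x_0\le x_1\le\dots\le x_n=N}\exp\Big(\beta\sum_{j=1}^n\big(S^j(x_j)-S^j(x_{j-1}-1)\big)\Big).
\]
Each term corresponds to an up/right path that occupies the columns $x_{j-1},\dots,x_j$ of row $j$. We call the points $(x_j,j)$ its \emph{corners}. The \emph{polymer measure} $Q$ gives each path a probability proportional to its term.
\end{definition}

Our example uses two laws. One is the standard Gaussian law $\gamma$. For the other, fix $k\ge6$ with $k\equiv2\pmod 4$, let $H_k$ be the monic Hermite polynomial of degree $k$ for $\gamma$, and fix $\epsilon>0$ so small that $1+2^{k/2}\epsilon H_k\ge0$ on $\R$. Put
\[
\nu(dx)=(1+\epsilon H_k(x))\,\gamma(dx).
\]
This is a symmetric sub-Gaussian law with the same first $k-1$ moments as $\gamma$. Here $k$ can be arbitrarily large and $\epsilon$ arbitrarily small.

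\begin{theorem}\label{thm:main}
Let $\alpha\in(\frac37,1)$ and $\beta>0$. There are deterministic sets of sites $\mathcal M_N$ with the following property. If the $W_{ij}$ are independent, with law $\nu$ on $\mathcal M_N$ and law $\gamma$ elsewhere, then
\begin{equation}\label{eq:main}
\Var(\log Z_{N,n})=N^{\frac{3+\alpha}{4}+o(1)}
\qquad\text{and}\qquad
\frac{\log Z_{N,n}-\E\log Z_{N,n}}{\sqrt{\Var(\log Z_{N,n})}}\ \Longrightarrow\ \gamma .
\end{equation}
In particular, no centering and scaling of $\log Z_{N,n}$ has a Tracy--Widom limit.
\end{theorem}

The threshold $\frac37$ cannot be lowered, and the exponent $\frac{3+\alpha}4$ cannot be raised.

\begin{theorem}\label{thm:upper}
Consider any admissible array and any $\beta>0$.
\begin{enumerate}
\item[(a)] If $\alpha<\frac37$, then $(\log Z_{N,n}-2\beta\sqrt{Nn})/(\beta N^{1/2}n^{-1/6})$ converges in law to the GUE Tracy--Widom distribution.
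\item[(b)] For every $\alpha\in(0,1)$ there is a constant $C$ such that, for large $N$,
\[
\Var(\log Z_{N,n})\le(\log N)^C\,N^{\max\{1-\frac\alpha3,\ \frac{3+\alpha}4\}}.
\]
\end{enumerate}
\end{theorem}

Part (a) is the argument of \cite{BM,ABC}, with Sakhanenko's theorem in place of the Koml\'os--Major--Tusn\'ady theorem, and we claim no novelty for it. Together the two theorems show that the largest fluctuation exponent among admissible arrays is $\frac12-\frac\alpha6$ for $\alpha<\frac37$ and $\frac{3+\alpha}8$ for $\frac37<\alpha<1$.

\begin{rem}
A single array, not depending on $N$, satisfies \eqref{eq:main} along a subsequence. Let $N_r$ grow fast enough, and use the pattern $\mathcal M_{N_r}$ on the part of the $r$th rectangle that lies outside the previous one. Changing the laws inside the previous rectangle moves the free energy by only $O(N_{r-1}^2)$ in $L^2$.
\end{rem}

Universality in thin rectangles was first proved for last passage percolation, by Baik and Suidan \cite{BS} and by Bodineau and Martin \cite{BM}; see also \cite{Su}. The exponent $3/7$ appears in \cite{BM}. It is still the limit in the work of McKeown and Zhang \cite{MZ}, who prove convergence to the directed landscape. Both \cite[Section 3.1]{BM} and \cite{ABC} expect that, for i.i.d.\ weights, the restriction comes only from the method. Theorem \ref{thm:main} does not contradict this. It shows that a proof beyond $3/7$ has to use some spatial homogeneity of the law, and that no finite number of moment conditions can replace it. We do not treat $\beta=\infty$, or the limit law at $\alpha=3/7$.

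The theorem contrasts with two related settings. For Wigner matrices with independent light tailed entries, two matching moments give edge universality, whether or not the entries are identically distributed \cite{EYY}. For polymers in intermediate disorder, matching more moments enlarges the range in which the Tracy--Widom limit is known \cite{KQ,Ra}. Here further moments do not move the threshold.

The mechanism is pinning. A defect line that raises the mean of the weights is known to pin last passage paths \cite{BSS}. Paths that are forced to stay in a strip are known to have Gaussian passage times \cite{CD,DJP}, and our variance agrees, after rescaling, with the formula of Dey, Joseph and Peled \cite{DJP} for Poissonian last passage percolation in a strip. In our example the path is unconstrained, and the defect is invisible to the first $k-1$ moments. The main work is to show that such a defect attracts the path.

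\medskip

Some notation is needed for the intermediate results.

\begin{definition}
For integer points $p=(x,j)$ and $p'=(x+t,j+u)$ of $[1,N]\times[0,n]$ with $t\ge0$ and $u\ge1$, put
\[
F(p,p')=\log\sum_{x=x_j\le\dots\le x_{j+u}=x+t}\exp\Big(\beta\sum_{e=j+1}^{j+u}\big(S^e(x_e)-S^e(x_{e-1}-1)\big)\Big).
\]
We call $t$ the \emph{width} and $u$ the \emph{height} of the pair. Given independent standard Brownian motions $B^e$, let $L(p,p')$ be the maximum of $\sum_{e=j+1}^{j+u}(B^e(x_e)-B^e(x_{e-1}))$ over real sequences with the same constraints. Finally, set
\[
\ell=\frac{N-1}{n},\qquad h=\ell^{3/4},\qquad D(x,j)=x-1-\ell j,
\]
and let $K$ be the smallest power of two that exceeds $\exp\sqrt{\log N}$.
\end{definition}

Thus $D$ is the horizontal displacement from the diagonal. Every fixed power of $K$ is $N^{o(1)}$, and every fixed power of $\log N$ is $K^{o(1)}$. Constants may depend on $\alpha,\beta,C_0,k,\epsilon$, and $N$ is always large. We write $\tO(y)$ for a quantity bounded in absolute value by $y(\log N)^C$. An event holds \emph{with overwhelming probability} (w.o.p.) if the probability of its complement decays faster than every power of $N$. All the free energies below have moments bounded by powers of $N$, so such complements can be ignored in expectations.

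The theorems follow from four propositions, proved in Section \ref{sec:proofs}. The first holds for all admissible arrays.

\begin{proposition}\label{prop:basic}
The rows of an admissible array can be coupled to Brownian motions, independently for different rows, so that w.o.p., for all pairs $p,p'$ of width $t$ and height $u$,
\begin{align}
F(p,p')&=\beta L(p,p')+\tO(u),\label{eq:couple}\\
F(p,p')&=2\beta\sqrt{tu}+\tO\big(u+t^{1/2}u^{-1/6}\big),\label{eq:shape}\\
F(p,p')&=\E F(p,p')+\tO\big(\sqrt{hu}\big)\qquad\text{if }u\ge h\text{ and }t\le2\ell u.\label{eq:conc}
\end{align}
\end{proposition}

The second is the central estimate. Under $\PP_s$, each site is \emph{marked} independently with probability $s$. Given the marks, the weights are independent, with law $\nu$ at marked sites and $\gamma$ elsewhere. Let $s_0=K^{-40}$.

\begin{proposition}\label{prop:gain}
There is $c>0$ such that, for large $N$, $h\le m\le n$ and $\ell m/2\le T\le\min(2\ell m,N)$,
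\[
\E_{s_0}\log Z_{T,m}-\E_0\log Z_{T,m}\ge c\,s_0m .
\]
\end{proposition}

So a marked region pays $N^{-o(1)}$ per row. Over $m$ rows the Brownian fluctuations have size $\ell^{1/2}m^{1/3}$, and the reward overtakes them at $m\approx h$. The condition $\alpha>3/7$ says that $n/h$ is a positive power of $N$. The transversal scale that corresponds to $h$ rows is $\ell h^{2/3}=h^2$, and we can trap the path on this scale.

\begin{proposition}\label{prop:confine}
Let $\alpha\in(\frac37,1)$. There are deterministic sets $\mathcal M_N$ such that the array with law $\nu$ on $\mathcal M_N$ and $\gamma$ elsewhere satisfies
\begin{equation}\label{eq:confined}
Q\Big(\max_j|D(x_j,j)|\le K^{140}h^2\Big)\ge\tfrac12\qquad\text{w.o.p.}
\end{equation}
\end{proposition}

\begin{proposition}\label{prop:clt}
Let $\alpha\in(\frac37,1)$. For any admissible array that satisfies \eqref{eq:confined}, $\log Z_{N,n}$ has variance $nhN^{o(1)}$, and after standardization it converges in law to $\gamma$.
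\end{proposition}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:upper}]
We have $nh\asymp N^{(3+\alpha)/4}$, so Propositions \ref{prop:confine} and \ref{prop:clt} give \eqref{eq:main}. The last assertion of Theorem \ref{thm:main} follows by convergence of types.

If $\alpha<\frac37$, then $\tO(n)=o(N^{1/2}n^{-1/6})$. Hence Theorem \ref{thm:upper}(a) follows from \eqref{eq:couple} and the Tracy--Widom limit of $L$, which is recalled in Section \ref{sec:basic}. Part (b) follows from \eqref{eq:shape} when $\alpha\le\frac37$ and from \eqref{eq:conc} when $\alpha>\frac37$.
\end{proof}

\section{Proofs}\label{sec:proofs}

We take the propositions in order. A \emph{slab} is a set of consecutive rows. We often use the identity $e^{F(p,p'')}=\sum_{p'}e^{F(p,p')+F(p',p'')}$, where $p'$ runs over an intermediate row. Free energies across disjoint slabs are independent. For a pair of height zero we set $F(p,p')=0$ if $p=p'$ and $F(p,p')=-\infty$ otherwise.

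\subsection{Proof of Proposition \ref{prop:basic}}\label{sec:basic}

We rely on the following known results.

\smallskip
\emph{Strong approximation} (\cite{Sa}; see also \cite{Za}). Let $\xi_1,\dots,\xi_N$ be independent with mean zero and variance one, and suppose that $\lambda\E[|\xi_i|^3e^{\lambda|\xi_i|}]\le1$ for some $\lambda>0$ and all $i$. Then they can be coupled to a standard Brownian motion $B$ so that
\[
\E\exp\Big(c\lambda\max_{x\le N}|\xi_1+\dots+\xi_x-B(x)|\Big)\le1+\lambda\sqrt N,
\]
where $c>0$ is an absolute constant.

\smallskip
\emph{Matrix representation} \cite{BJ,OY}. The process $t\mapsto L((x,j),(x+t,j+u))$ has the law of $t\mapsto\lambda_{\max}(\mathsf H_t)$. Here $\mathsf H$ is a $u\times u$ Hermitian Brownian motion, normalized so that $v^*\mathsf H_tv$ is a standard Brownian motion for each unit vector $v$.

\smallskip
\emph{Edge estimates.} The variable $\mathcal X_u=u^{1/6}(\lambda_{\max}(\mathsf H_1)-2\sqrt u)$ converges to the GUE Tracy--Widom law \cite{TW}, and
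\begin{equation}\label{eq:LR}
\PP(|\mathcal X_u|\ge y)\le Ce^{-cy^{3/2}}\quad(y\ge0),\qquad
\PP(\mathcal X_u\ge y)\ge ce^{-Cy^{3/2}}\quad(0\le y\le u^{2/3}).
\end{equation}
These bounds are in \cite{LR} for $y\le u^{2/3}$. For larger $y$ the first one follows from Gaussian concentration.

\smallskip
Apply strong approximation to each row separately. W.o.p., $|S^j(x)-B^j(y)|\le(\log N)^2$ for all $j$ and all $x,y\in[0,N]$ with $x$ an integer and $|x-y|\le2$. There are at most $N^u$ paths from $p$ to $p'$, so \eqref{eq:couple} follows. Then \eqref{eq:shape} follows from Brownian scaling, \eqref{eq:LR} with $y=\log N$, and a union bound.

For \eqref{eq:conc}, cut the $u$ rows into $O(u/h)$ slabs with heights $u_a\in[\lfloor h\rfloor,2h]$. Let $w(t)=(\log N)^C(h+t^{1/2}h^{-1/6})$. For every pair of endpoints across slab $a$, of width $t_a$, truncate its free energy to the interval $2\beta\sqrt{t_au_a}\pm w(t_a)$. Let $\Phi$ be the result of composing the truncated free energies. By \eqref{eq:shape}, $\Phi=F(p,p')$ w.o.p.\ if $C$ is large.

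Write $\omega=(\omega_a)$ for the environments of the slabs, and $\langle\cdot\rangle_\omega$ for the Gibbs average over $(t_a)$ associated with $\Phi(\omega)$. Jensen's inequality gives
\[
\Phi(\omega)\le\Phi(\omega')+\sum_a2\langle w(t_a)\rangle_\omega\mathbf 1\{\omega_a\ne\omega_a'\}.
\]
Since $\sum_at_a\le2\ell u$ and $\ell h^{-1/3}=h$, we have $\sum_a\langle w(t_a)\rangle_\omega^2\le V$ for a deterministic $V=\tO(hu)$. By Talagrand's convex distance inequality \cite[Theorem 4.1.1]{Ta}, $\Phi$ differs from its median by more than $y$ with probability at most $4e^{-y^2/(16V)}$. This proves \eqref{eq:conc}. \qed

\subsection{Proof of Proposition \ref{prop:gain}}

We show that the derivative of the mean free energy in $s$ is a sum of contributions from the corners of the path. Almost every corner contributes the same amount as the single corner of a polymer with two rows, and for two rows the amount is positive.

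Unless stated otherwise, we work in a rectangle with $K^{50}\le T\le N$ columns and $2\le m\le n$ rows, under $\PP_s$ with $0\le s\le s_0$. Estimates are uniform in these parameters and in the row $j$. We write $F=\log Z_{T,m}$ and $Q$ for its polymer measure, and we abbreviate
\[
F^-_j(x)=F((1,0),(x,j)),\qquad F^+_j(x)=F((x,j),(T,m)).
\]
The weights are i.i.d.\ and admissible, uniformly in $s$. By \eqref{eq:shape} with $u=1$, w.o.p.\ every sum of $t$ consecutive weights in a row is $\tO(\sqrt t)$.

The characteristic function of $\nu$ is $(1+\epsilon(\mathrm i\xi)^k)e^{-\xi^2/2}$. We can therefore write $W=G+W'$, where the $G_{ij}$ are i.i.d.\ $N(0,\frac12)$ and independent of $W'$ and of the marks. Indeed, let $\sqrt2W'_{ij}$ have law $(1+2^{k/2}\epsilon H_k)\gamma$ at marked sites and $\gamma$ elsewhere.

Let $\chi_{ij}$ indicate that $(i,j)$ is unmarked, and let $\partial_{ij}=\partial/\partial W_{ij}$. Since $\int f\,d(\nu-\gamma)=\epsilon\int f^{(k)}d\gamma$,
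\begin{equation}\label{eq:deriv}
\frac{d}{ds}\E_sF=\frac{\epsilon}{1-s}\sum_{j=1}^m\Theta_j,\qquad\text{where}\quad
\Theta_j=\sum_{i=1}^T\E_s\big[\chi_{ij}\,\partial_{ij}^kF\big].
\end{equation}

For a vector $v$ indexed by sites, let $\partial_v$ be the derivative in direction $v$, and let $v(\pi)$ be the sum of $v$ along a path $\pi$. Then $\partial_vF$ is the $Q$-mean of $\beta v(\pi)$, and $\partial_v^kF=\beta^k\kappa_Q(v(\pi))$, where $\kappa_Q$ is the $k$th cumulant under $Q$. A cumulant is a polynomial in the moments with no constant term. So, for $|f|\le1$,
\begin{equation}\label{eq:cum}
|\kappa_Q(f)|\le C\sum_\pi Q(\pi)|f(\pi)|,\qquad
|\kappa_Q(f)-\kappa_{Q'}(f)|\le C\sum_\pi|Q(\pi)-Q'(\pi)|\,|f(\pi)| .
\end{equation}
Let $\psi(t)=1-(t+1)/K$ for $0\le t<K$, and $\psi(t)=0$ for all other integers $t$.

\begin{lemma}\label{lem:trunc}
We have
\[
\Theta_j=\beta^k\,\E_s\sum_{i=1}^T\chi_{ij}\,\kappa_Q\big(\psi(x_j-i)-\psi(x_{j-1}-1-i)\big)+o(1).
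\]
The sum inside the expectation is always $O(K)$.
\end{lemma}

\begin{proof}
We use dyadic block averages, in the spirit of the multiscale argument of \cite{GJ}. Let $e_{i,R}$ equal $1/R$ at the sites $(i,j),\dots,(i+R-1,j)$ that lie in the rectangle, and zero elsewhere. Let $R^*$ be the first power of two above $N$. For powers of two $R<R^*$ put $v_{i,R}=e_{i,R}-e_{i,2R}$, and put $v_{i,R^*}=e_{i,R^*}$. Then
\[
\partial_{ij}=\sum_R\partial_{v_{i,R}},\qquad\|v_{i,R}\|_2\le R^{-1/2},\qquad\sum_{i=1}^T|v_{i,R}(\pi)|\le4R .
\]
For the last bound, note that $|v_{i,R}(\pi)|\le1$, and that for $R<R^*$ it vanishes unless $x_{j-1}$ or $x_j$ lies in $[i,i+2R)$.

Expand $\partial_{ij}^k$, and consider a term with scales $R_1\le\dots\le R_k$. Integrate by parts in $G$ to remove the derivatives with scales $R_2,\dots,R_k$. This gives $\E_s[\chi_{ij}\,\Pi_i\,\partial_{v_{i,R_1}}F]$, where $\Pi_i$ is the Wick product of the Gaussian variables $2\,v_{i,R_a}\cdot G$, $2\le a\le k$. W.o.p., $\Pi_i=\tO((R_2\cdots R_k)^{-1/2})$ for all $i$. After summation over $i$, the term is therefore
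\[
\tO\big(R_1(R_2\cdots R_k)^{-1/2}\big)=\tO\big(R_k^{-1/2}\big),
\]
because $k\ge4$. There are $\tO(1)$ terms, so those with $R_k\ge K$ contribute $o(1)$ in total. The others add up to the $k$th derivative in the direction $v=e_{i,1}-e_{i,K}$, for which $v(\pi)=\psi(x_j-i)-\psi(x_{j-1}-1-i)$. The last assertion follows from \eqref{eq:cum}.
\end{proof}

Call a pair $(a,b)$ \emph{$\lambda$-likely} for row $j$ if $Q(x_{j-1}=a,\,x_j=b)\ge e^{-\lambda}$. The next lemma localizes the corners.

\begin{lemma}\label{lem:isol}
Let $\lambda\in\{K,K^{18}\}$ and $M=\lambda^2K^4$. For each $j$, the following holds outside an event of probability $\tO(K^{-2})$. If $(a,b)$ and $(a',b')$ are $\lambda$-likely for row $j$ and $b-a\ge2M$, then $|a-a'|<2M$ and $|b-b'|<2M$.
\end{lemma}

\begin{proof}
For $z\in M\Z$ let $\phi_z(t)=(1-|t-z|/M)_+$. Let $v_z$ be the vector supported on row $j$ with entries $\phi_z(i)-\phi_z(i-1)$. Then $\|v_z\|_2^2\le2/M$, and a path with $(x_{j-1},x_j)=(a,b)$ has $v_z(\pi)=\phi_z(b)-\phi_z(a-1)$. Let $f_z(y)$ be the value of
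\[
\max_{a\le b}\big\{F^-_{j-1}(a)+\beta(S^j(b)-S^j(a-1))+F_j^+(b)\big\}
\]
in the environment $W+yv_z$. Each $f_z$ is convex. Almost surely the maximizer at $y=0$ is unique, and then $\sum_z|f_z'(0)|\le2\beta$.

Suppose that two pairs violate the conclusion. Both come within $\lambda$ of the maximum. Take $z$ nearest to $b$ if $|b-b'|\ge2M$, and nearest to $a-1$ otherwise. The values of $v_z$ on the two pairs then differ by at least $\frac12$. With $y_0=6\lambda/\beta$, this gives $f_z(y_0)+f_z(-y_0)-2f_z(0)\ge\lambda$.

On the other hand, shifting $G$ gives
\[
\E_sf_z'(y)=\E_s\big[f_z'(0)\exp(2y\,v_z\cdot G-y^2\|v_z\|_2^2)\big].
\]
For $|y|\le y_0$ the exponential is $1+\tO(K^{-2})$ w.o.p., and it has bounded second moment. Integrating in $y$, we get
\[
\E_s\sum_z\big(f_z(y_0)+f_z(-y_0)-2f_z(0)\big)=\tO(\lambda K^{-2}).
\]
All the summands are nonnegative, so Markov's inequality finishes the proof.
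\end{proof}

Call row $j$ \emph{long} if it has a $K$-likely pair with $b-a\ge K^{41}$, and let $\varepsilon_j$ be the probability that it is not long.

\begin{lemma}\label{lem:long}
For $T$ and $m$ as in Proposition \ref{prop:gain}, $\sum_j\varepsilon_j=\tO(mK^{-2})$.
\end{lemma}

\begin{proof}
Let $r=K^4$, and cut the rows into slabs of height $r$, with one shorter slab at the end if necessary. Call a slab of height $r$ \emph{narrow} for a path if the path crosses it with width less than $\sqrt\ell$. There are at most $N^m$ paths. By \eqref{eq:shape} and the Cauchy--Schwarz inequality, w.o.p.\ the logarithm of the total weight of the paths with at least $\eta m/r$ narrow slabs is at most
\[
2\beta\sqrt{(1-\eta)mT}+\tO\big(m\ell^{1/4}+\sqrt{mT/r}\big).
\]
Also $F\ge2\beta\sqrt{mT}-\tO(m+\sqrt T)$ w.o.p. Since $\sqrt{mT}\asymp m\sqrt\ell$, these paths have $Q$-mass $o(1)$ for a suitable $\eta=\tO(K^{-2})$.

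For $j>2r+1$ put $j'=j-1-2r$. The paths for which some triple $(x_{j'},x_{j-1},x_j)$ takes a value of $Q$-probability less than $e^{-K}$ have mass at most $N^4e^{-K}$. So w.o.p.\ there is a path outside both exceptional sets. This path has $x_{j-1}-x_{j'}\ge\sqrt\ell$ for all but $2\eta m$ values of $j>2r+1$. It is therefore enough to prove that $\PP_s(\mathcal B_j)\le N^{-c}$, where $\mathcal B_j$ is the event that some $(x,a,b)$ satisfies
\begin{equation}\label{eq:triple}
a-x\ge\sqrt\ell,\qquad0\le b-a<K^{41}
\end{equation}
and $Q(x_{j'}=x,\,x_{j-1}=a,\,x_j=b)\ge e^{-K}$.

Write $L_x(a)=L((x,j'),(a,j-1))$. Let $(x,a,b)$ maximize $F^-_{j'}(x)+\beta L_x(a)+F_j^+(b)$ subject to \eqref{eq:triple}, and let $\mathcal E$ be the maximum. The maximizer is independent of $B^j$. On $\mathcal B_j$, \eqref{eq:couple} gives $F\le\mathcal E+K^{21}$ w.o.p. By considering the paths with $(x_{j'},x_{j-1},x_j)=(x,a-d,b)$, we also have, w.o.p.\ for all integers $0\le d\le\sqrt\ell$,
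\[
F\ge\mathcal E-\beta\big(L_x(a)-L_x(a-d)\big)+\beta\big(B^j(a)-B^j(a-d)\big)-K^{21}.
\]
Let $d_1<\dots<d_U$ be the powers of $4$ in $[\ell^{1/8},\ell^{1/4}]$, so that $U\asymp\log N$. Put
\[
g_u=\frac{B^j(a)-B^j(a-d_u)}{\sqrt{d_u}},\qquad y_u(x,a)=\frac{(L_x(a)-L_x(a-d_u))_+}{\sqrt{d_u}} .
\]
Up to a negligible event, $\mathcal B_j$ implies that $g_u\le y_u(x,a)+1$ for every $u$. Given the other rows and their Brownian motions, $g$ is centered Gaussian with covariance $\Sigma=(2^{-|u-u'|})$. The spectrum of $\Sigma$ lies in $[\frac13,3]$.

We next bound $y$ for a deterministic pair $(x,a)$ with $t=a-x\ge\sqrt\ell$. In the matrix representation, let $v$ be a top unit eigenvector of $\mathsf H_t$. Then
\[
\lambda_{\max}(\mathsf H_t)-\lambda_{\max}(\mathsf H_{t-d})\le\tfrac dt\lambda_{\max}(\mathsf H_t)+v^*\big(\tfrac{t-d}{t}\mathsf H_t-\mathsf H_{t-d}\big)v .
\]
For $d\le\ell^{1/4}$ the first term on the right is at most $\sqrt d$ w.o.p. The matrix process in the second term is independent of $\mathsf H_t$, so that term is a standard Brownian bridge in $d$. Its values at the $d_u$, divided by $\sqrt{d_u}$, have covariance at most $\Sigma$. A chi-squared tail bound now gives $\sum_uy_u(x,a)^2\le C_1U$ with probability at least $1-N^{-3}$, if $C_1$ is large. With probability at least $1-N^{-1}$ this holds for all pairs, and so for the maximizer.

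Finally, write $g=g'+\zeta/\sqrt3$, where $\zeta$ is a standard Gaussian vector and $g'$ is an independent Gaussian vector with covariance $\Sigma-\frac13I$. With probability at least $1-e^{-U}$ we have $\|g'\|_2^2\le CU$. Then $y_u+1-g'_u\le C_2$ for at least $U/2$ indices $u$. The conditional probability that $\zeta_u\le\sqrt3C_2$ for all these indices is at most $e^{-cU}$. Hence $\PP_s(\mathcal B_j)\le N^{-c}$.
\end{proof}

We now show that the contribution of a corner between two long rows does not depend on the rest of the rectangle.

\begin{lemma}\label{lem:local}
There is a number $\theta_N=O(K)$, depending only on $N,\beta,k$, such that
\begin{align*}
\Theta_j&=2\theta_N+o(1)+O\big(K(\varepsilon_{j-1}+\varepsilon_j+\varepsilon_{j+1})\big)\qquad(1<j<m),\\
\Theta_1&=\theta_N+o(1)+O\big(K(\varepsilon_1+\varepsilon_2)\big).
\end{align*}
\end{lemma}

\begin{proof}
Call row $j$ \emph{regular} if it is long and the conclusion of Lemma \ref{lem:isol} holds for both values of $\lambda$. This fails with probability at most $\varepsilon_j+\tO(K^{-2})$. In a regular row, the $K$-likely pairs are within $4K^6$ of one another in each coordinate. The $K^{18}$-likely pairs are within $4K^{40}$ of one another, and all of them have $b-a\ge K^{41}/2$.

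\smallskip
\emph{Step 1: separating the two corners of a row.}
For $1\le j<m$ let $X_j(b)=S^j(b)-S^{j+1}(b-1)$. The weight of a path is proportional to $\prod_{j<m}e^{\beta X_j(x_j)}$. Let $b_j$ be the middle entry of the most likely value of $(x_{j-1},x_j,x_{j+1})$ under $Q$, and set $b_0=1$ and $b_m=T$. This triple has probability at least $N^{-3}$, so its two consecutive pairs are $K$-likely. Let $q_j$ be the probability measure proportional to $e^{\beta X_j}$ on the integers of $[1,T]$ within distance $K^7$ of $b_j$.

For a probability measure $q$ on $\Z$, define $\vartheta(q)=\sum_{i\in\Z}\kappa_q(\psi(\cdot-i))$. This functional is translation invariant, and \eqref{eq:cum} gives
\begin{equation}\label{eq:lip}
|\vartheta(q)|\le CK,\qquad|\vartheta(q)-\vartheta(q')|\le CK\|q-q'\|_1 .
\end{equation}

Let $\Lambda=K^{34}$. Given all the weights, a site is marked with probability at most $2s(1+\epsilon H_k(W_{ij}))$, which is $\tO(s)$ w.o.p. Since $b_j$ is a function of the weights,
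\begin{equation}\label{eq:nomark}
\PP_s\big(\text{row $j$ or $j+1$ has a mark within distance $\Lambda$ of column $b_j$}\big)=\tO(K^{-6}).
\end{equation}

Suppose that rows $j-1,j,j+1$ are regular. The event that $|x_e-b_e|\le K^7$ for $j-2\le e\le j+1$ then has $Q$-probability at least $1-3N^2e^{-K}$. These four windows are in increasing order and more than $2K$ apart. Conditionally on this event, $x_{j-1}$ and $x_j$ are therefore independent, with laws $q_{j-1}$ and $q_j$. For each $i$, one of the two terms $\psi$ in Lemma \ref{lem:trunc} vanishes throughout its window. The sign of the other does not matter, because $k$ is even. Using \eqref{eq:cum} and \eqref{eq:nomark}, we obtain
\[
\Theta_j=\beta^k\E_s\big[\vartheta(q_{j-1})+\vartheta(q_j)\big]+o(1)+O\big(K(\varepsilon_{j-1}+\varepsilon_j+\varepsilon_{j+1})\big).
\]
For $j=1$ the same argument gives the formula without $\vartheta(q_0)$ and $\varepsilon_0$, since $\psi(x_0-1-i)=0$ for $i\ge1$. It remains to prove that
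\begin{equation}\label{eq:onecorner}
\beta^k\E_s\vartheta(q_j)=\theta_N+o(1)+O\big(K(\varepsilon_j+\varepsilon_{j+1})\big),\qquad1\le j<m.
\end{equation}

\smallskip
\emph{Step 2: a corner with an explicit conditional law.}
Up to an additive constant, the logarithm of $Q(x_{j-1}=a,\,x_j=b,\,x_{j+1}=c)$ is
\begin{equation}\label{eq:energy}
F^-_{j-1}(a)-\beta S^j(a-1)+\beta X_j(b)+\beta S^{j+1}(c)+F^+_{j+1}(c),\qquad a\le b\le c .
\end{equation}
Take the grid $(\xi+\Lambda\Z)\cap[1,T]$, where $\xi$ is an independent uniform residue modulo $\Lambda$. A \emph{cell} is a closed interval between consecutive grid points. Let $\mathcal F$ be generated by $\xi$, the marks, the rows other than $j$ and $j+1$, and the values $S^j(z)$ and $S^{j+1}(z-1)$ at grid points $z$.

In \eqref{eq:energy}, replace $S^j(a-1)$ by $S^j(z)$ and $S^{j+1}(c)$ by $S^{j+1}(z'-1)$, where $z$ and $z'$ are the grid points nearest to $a$ and $c$. W.o.p.\ this changes \eqref{eq:energy} by $\tO(K^{17})$. Maximize the modified expression over triples and cells $I$ with $b\in I\subset[a,c]$. Denote the optimal triple by $(a,\tau,c)$ and the optimal cell by $I_*$. The pair $(I_*,\tau)$ maximizes $\Gamma_I+\beta X_j(b)$ over all cells $I$ and $b\in I$, for certain $\mathcal F$-measurable numbers $\Gamma_I$.

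If rows $j$ and $j+1$ are regular, then $\tau=b_j$ up to a negligible event. Indeed, the most likely triple is allowed in the modified problem, so $(a,\tau)$ and $(\tau,c)$ are $K^{18}$-likely. The two triples are then within $4K^{40}$ of each other, and their middle entries can be exchanged without violating either set of constraints. Optimality in both problems forces $X_j(\tau)=X_j(b_j)$, and the values of $X_j$ are almost surely distinct.

Let $\Lambda_-$ and $\Lambda_+$ be the distances from $\tau$ to the two ends of $I_*$, and put $Y^\pm_t=X_j(\tau)-X_j(\tau\pm t)$ and $y_\pm=Y^\pm_{\Lambda_\pm}$. Let $\mathcal N$ be the event that $\Lambda_\pm\ge K^{32}$, that $y_\pm\le\sqrt{\Lambda_\pm}\log N$, and that rows $j$ and $j+1$ have no mark in $I_*$. The position of $b_j$ relative to the grid is uniform. Together with \eqref{eq:nomark}, this gives
\begin{equation}\label{eq:nice}
\PP_s\big(\mathcal N^c\cup\{\tau\ne b_j\}\big)\le\varepsilon_j+\varepsilon_{j+1}+\tO(K^{-2}).
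\end{equation}

Given $\mathcal F$, the restrictions of $X_j$ to different cells are independent. On a cell without marks, $X_j$ is the bridge of a random walk with $N(0,2)$ steps. Condition further on $I_*$, $\tau$ and $X_j(\tau)$; this determines whether $\mathcal N$ occurs. On $\mathcal N$, the processes $Y^+$ and $Y^-$ are then independent Gaussian bridges from $0$ to $y_\pm$, of lengths $\Lambda_\pm$, conditioned to be positive at the interior times. This is the usual decomposition of a walk at its maximum, which was used for polymers in \cite{CN}.

\smallskip
\emph{Step 3: forgetting the endpoints.}
Let $Y^{(y)}$ be such a conditioned bridge of length $u$ from $0$ to $y\ge0$. A Gaussian bridge conditioned to stay above a floor is stochastically increasing in its endpoint and in the floor. This follows from Holley's criterion, since the one-site conditional laws increase with the neighboring values and with the floor; compare \cite[Lemmas 2.6 and 2.7]{CH}. Thus we can couple so that $Y^{(0)}\le Y^{(y)}$. Also, $Y^{(y)}_t-yt/u$ is a bridge from $0$ to $0$ above a nonpositive floor, so it is stochastically smaller than $Y^{(0)}$. Hence in this coupling
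\[
\E\big|Y_t^{(y)}-Y_t^{(0)}\big|\le yt/u .
\]
On $\mathcal N$, replacing $y_\pm$ by $0$ therefore changes $(Y_t^\pm)_{t\le K^7}$ by $\tO(K^{14}K^{-16})$ in expected supremum norm.

Consider the probability measure on $[-K^7,K^7]\cap\Z$ with weights proportional to $e^{-\beta Y_t^\pm}$ at $\pm t$. On $\mathcal N\cap\{\tau=b_j\}$ it is a translate of $q_j$. It is a $2\beta$-Lipschitz function of $Y^\pm$, from the supremum norm to $\|\cdot\|_1$. By \eqref{eq:lip}, the conditional mean of $\vartheta$ at this measure is $\theta(\Lambda_-)+\tO(K^{-1})$ on $\mathcal N$. Here $\theta(u)$ is the mean for bridges of lengths $u$ and $\Lambda-u$ with $y_\pm=0$.

On $\mathcal N\cap\{\tau=b_j\}$, the length $\Lambda_-$ is the residue of $b_j-\xi$ modulo $\Lambda$, and this residue is uniformly distributed. Now \eqref{eq:nice} and \eqref{eq:lip} give \eqref{eq:onecorner}, with $\theta_N=\beta^k\Lambda^{-1}\sum_{K^{32}\le u\le\Lambda-K^{32}}\theta(u)$.
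\end{proof}

To find the sign of $\theta_N$ we may now use any rectangle with long rows. We use two Gaussian rows.

\begin{lemma}\label{lem:positive}
We have $\liminf_{N\to\infty}\theta_N>0$.
\end{lemma}

\begin{proof}
For any $T\ge1$, let $\Theta(T)$ be the value of $\Theta_1$ when $m=2$ and $s=0$. It does not depend on $N$, and $|\Theta(T)|\le CT$. In this case $b_1$ is the location of the maximum of a Gaussian random walk on $[1,T]$. The discrete arcsine law gives $\varepsilon_1+\varepsilon_2=O(\sqrt{K^{41}/T})$. By Lemma \ref{lem:local}, $\Theta(T)=\theta_N+o(1)$ uniformly for $K^{50}\le T\le N$. Therefore
\[
\theta_N=\mathcal I(1-N^{-1/2})+o(1),\qquad\text{where}\quad\mathcal I(z)=(1-z)\sum_{T\ge1}z^T\Theta(T).
\]
We show that $\mathcal I(z)\ge c$ for $z$ near $1$.

Let $\varphi(y)=\log(1+e^y)$, let $\zeta_0,\zeta_1,\dots$ be i.i.d.\ standard Gaussian variables, and put
\[
A_t=\log\sum_{e=1}^t\exp\big(\beta(\zeta_1+\dots+\zeta_{2e-1})\big).
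\]
For $2\le i\le T$, split $Z_{T,2}=Z_{<i}+Z_{\ge i}$ according to the value of $x_1$. Only the second part involves $W_{i1}$, so $\partial_{i1}^kF=\beta^k\varphi^{(k)}(\log(Z_{\ge i}/Z_{<i}))$. For $i=1$ the derivative is zero. After division by $\exp(\beta\sum_{e<i}W_{e1}+\beta\sum_{e\ge i}W_{e2})$, the parts $Z_{\ge i}$ and $Z_{<i}$ become
\[
\sum_{b\ge i}\exp\Big(\beta\sum_{e=i}^bW_{e1}-\beta\sum_{e=i}^{b-1}W_{e2}\Big)
\quad\text{and}\quad
\sum_{b<i}\exp\Big(\beta\sum_{e=b}^{i-1}W_{e2}-\beta\sum_{e=b+1}^{i-1}W_{e1}\Big).
\]
Their logarithms are independent, with the laws of $A_{T-i+1}$ and $A_{i-1}$.

The logistic density $\varphi''$ has Fourier transform $\pi\xi/\sinh(\pi\xi)$, and $(\mathrm i\xi)^{k-2}=\xi^{k-2}$ because $k\equiv2\pmod4$. Fourier inversion and summation over $i$ and $T$ give
\begin{equation}\label{eq:square}
\mathcal I(z)=\frac{\beta^k}{2\pi}\int_\R\xi^{k-2}\frac{\pi\xi}{\sinh\pi\xi}\,|\rho_z(\xi)|^2\,d\xi,
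\qquad\rho_z(\xi)=\sqrt{1-z}\sum_{t\ge1}z^t\,\E e^{\mathrm i\xi A_t}.
\end{equation}
The integrand is nonnegative. To bound the integral below, define the positive increasing function
\[
f(y)=\sqrt{1-z}\sum_{t\ge1}z^t\,\E\varphi(y-A_t-\beta\zeta_0).
\]
Fourier inversion, the Cauchy--Schwarz inequality and \eqref{eq:square} give $\|f^{(k)}\|_\infty^2\le C\mathcal I(z)$.

We have $A_1=\beta\zeta_1$ and $A_{t+1}=\beta\zeta_1+\varphi(\beta\zeta_2+A_t')$, where $A_t'$ is a copy of $A_t$ independent of $\zeta_1,\zeta_2$. Since $\varphi(y)=y+\varphi(-y)$, it follows that $\E A_{t+1}-\E A_t=\E\varphi(-A_t-\beta\zeta_0)$. Also $\E A_t\asymp\sqrt t$ for large $t$, because $A_t$ is within $\log t$ of the largest exponent in its definition. Hence, as $z\uparrow1$,
\[
f(0)=(1-z)^{3/2}\sum_{t\ge1}z^{t-1}\E A_t\asymp1 .
\]
The recursion also shows that $A_t+\beta\zeta_0$ is the sum of an $N(0,2\beta^2)$ variable and an independent variable $P\ge0$. Given $P$, the mean of $\varphi(-A_t-\beta\zeta_0)$ is at most $e^{\beta^2}e^{-P}$, and the mean of $\varphi'(-A_t-\beta\zeta_0)$ is at least $\frac14e^{-P}$. So $f'(0)\ge cf(0)$.

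On $(-\infty,0]$ we have $0<f\le f(0)$. The Landau--Kolmogorov inequality on this half-line gives $f'(0)\le Cf(0)^{1-1/k}\|f^{(k)}\|_\infty^{1/k}$. Thus $\|f^{(k)}\|_\infty\ge c$, and so $\mathcal I(z)\ge c$.
\end{proof}

For $T$ and $m$ as in Proposition \ref{prop:gain}, Lemmas \ref{lem:trunc}, \ref{lem:long}, \ref{lem:local} and \ref{lem:positive} give
\[
\sum_j\Theta_j\ge(m-2)(2\theta_N-o(1))-\tO(m/K)-O(K)\ge cm
\]
uniformly in $s\le s_0$. Integrating \eqref{eq:deriv} proves the proposition. \qed

\subsection{Proof of Proposition \ref{prop:confine}}

We begin with bounds for any admissible array. For a pair $p,p'$ of width $t$ and height $u$, let $\delta=t-\ell u=D(p')-D(p)$. Then
\begin{equation}\label{eq:J}
2\sqrt{tu}=\frac t{\sqrt\ell}+u\sqrt\ell-J,\qquad
J=\frac{(\sqrt t-\sqrt{\ell u})^2}{\sqrt\ell}=\frac{\delta^2}{\sqrt\ell\,(\sqrt t+\sqrt{\ell u})^2},
\end{equation}
and consequently
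\begin{equation}\label{eq:Jbounds}
\frac16\min\Big(\frac{\delta^2}{h^2u},\frac{|\delta|}{\sqrt\ell}\Big)\le J\le\frac{\delta^2}{h^2u}.
\end{equation}
Put $\bar F(p,p')=F(p,p')-\beta(t/\sqrt\ell+u\sqrt\ell)$. Subtracting a linear function of $(t,u)$ affects neither the composition rule nor the polymer measures. We have $\sqrt t\le\sqrt{\ell u}+\ell^{1/4}\sqrt J$ and $\ell^{1/2}u^{1/3}\le h+u$. So \eqref{eq:shape} implies that w.o.p., for all pairs,
\begin{equation}\label{eq:crude}
-2\beta J-\tO(u+h)\le\bar F(p,p')\le-\tfrac\beta2J+\tO(u+h).
\end{equation}

\begin{lemma}\label{lem:trans}
Suppose that \eqref{eq:crude} holds, and let $A\in\{K,K^4\}$. If $p,p'$ has height $u\ge h$ and $|\delta|\le Auh$, then the polymer measure from $p$ to $p'$ gives mass at most $e^{-u}$ to the paths having a corner $p''$ with $|D(p'')-D(p)|>KAuh$.
\end{lemma}

\begin{proof}
By \eqref{eq:Jbounds} and \eqref{eq:crude}, $\bar F(p,p')\ge-CA^2u$. Since $h/\sqrt\ell=\ell^{1/4}\ge KA$, the same bounds give $\bar F(p,p'')+\bar F(p'',p')\le-cK^2A^2u$. There are at most $N^2$ choices of $p''$.
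\end{proof}

Set
\[
m=\lceil K^{82}h\rceil,\qquad\Delta=Kmh,\qquad\Delta_1=K^3mh .
\]
Then $\tO(\sqrt{hm})=o(s_0m)$ and $\Delta_1=o(\ell m)$. Also $m=o(n)$, because $\alpha>\frac37$. Take independent arrays $W^0$ and $W^1$ with laws $\PP_0$ and $\PP_{s_0}$. Let $W$ equal $W^1$ on the corridor $\{|D|\le\Delta_1\}$ and $W^0$ elsewhere. We prove \eqref{eq:confined} for $W$, with the probability averaged over the marks. This is enough: take for $\mathcal M_N$ a realization of the marked set in the corridor for which the conditional probability of failure is at most its average.

The mean free energy of $W^0$ is not known to precision $s_0m$. We use its concave envelope instead, an idea related to Alexander's convex hull approximation \cite{Al}. For integers $t$ with $|t-\ell m|\le\Delta$, let $f(t)$ be the $\PP_0$-mean of $\bar F$ at width $t$ and height $m$. Choose a linear piece of the least concave majorant of $f$ that covers $\ell m$. This gives numbers $f_0,f_1$ and integers $t_-\le\ell m\le t_+$ in the domain of $f$ such that
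\[
f(t)\le f_0+f_1(t-\ell m),\qquad\text{with equality at }t_-\text{ and }t_+ .
\]
By \eqref{eq:crude}, $f_0\le\max f\le\tO(m)$, and $f\ge-\tO(m)$ at the integers nearest to $\ell m\pm mh$. Hence $f_0=\tO(m)$ and $f_1=\tO(1/h)$. For the array $W$, define
\[
\hat F(p,p')=\bar F(p,p')-f_0u/m-f_1\delta .
\]

Cut the $n$ rows into slabs of height $m$, except that the last has height in $[m,2m)$. W.o.p., the following hold for all pairs $p,p'$ across a single slab.
\begin{enumerate}
\item[(i)] We have $\hat F\le K^2m$. If $|\delta|>\Delta$, then $\hat F\le0$. If $|\delta|\le4\Delta_1$, then $\hat F\ge-CK^6m$.
\item[(ii)] If the height is $m$ and $|D(p)|\ge2\Delta_1$, then $\hat F\le o(s_0m)$.
\item[(iii)] If the height is $m$, the width is $t_-$ or $t_+$, and $|D(p)|\le\Delta$, then $\hat F\ge cs_0m$.
\end{enumerate}
Statement (i) follows from \eqref{eq:Jbounds} and \eqref{eq:crude}; note that $J\ge cK|\delta|/h\ge cK^2m$ when $|\delta|>\Delta$. In (ii) we may therefore assume that $|\delta|\le\Delta$, as is the case in (iii). Apply Lemma \ref{lem:trans} with $A=K$ to each of $W$, $W^0$ and $W^1$. Up to $o(1)$, each free energy is that of the paths whose sites all satisfy $|D-D(p)|\le2K^2mh$. These sites lie outside the corridor in case (ii) and inside it in case (iii). So we may replace $W$ by $W^0$ in (ii), and by $W^1$ in (iii). The two statements now follow from \eqref{eq:conc}, the choice of $f_0,f_1,t_\pm$, and Proposition \ref{prop:gain}.

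Let $p_0,p_1,\dots$ be the corners of a path at the slab boundaries. Given $p_a$ and $p_{a+q}$, there are at most $N^q$ choices for the points between them. Hence, outside a set of paths of $Q$-mass $o(1)$, for all $a$ and $q\ge1$,
\begin{equation}\label{eq:efficient}
\sum_{e=a}^{a+q-1}\hat F(p_e,p_{e+1})\ge\hat F(p_a,p_{a+q})-Kq .
\end{equation}
Take such a path, and let $p_a$ and $p_{a+q}$ be consecutive visits of the sequence $(p_e)$ to the region $\{|D|<2\Delta_1\}$. The first and last points of the sequence lie in this region. By (i) for the first and last steps and (ii) for the others, the left side of \eqref{eq:efficient} is at most $2K^2m+q\,o(s_0m)$.

If $q\ge2$, we compare with another route from $p_a$ to $p_{a+q}$. It crosses the first slab to a point with $|D|\le1$. It crosses each of the next $q-2$ slabs with width $t_-$ if currently $D>0$, and with width $t_+$ otherwise; this keeps $|D|\le\Delta$. It crosses the final slab to $p_{a+q}$. By (i) and (iii),
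\[
\hat F(p_a,p_{a+q})\ge cs_0m(q-2)-CK^6m .
\]
Since $K=o(s_0m)$, \eqref{eq:efficient} forces $q\le CK^6/s_0=CK^{46}$.

Consecutive visits thus have height $u\in[m,K^{47}m]$, and $|\delta|\le4\Delta_1\le K^4uh$. Apply Lemma \ref{lem:trans} with $A=K^4$, and sum over the at most $N^4$ pairs of points of this kind. Outside a further set of $Q$-mass $o(1)$, every corner of the path satisfies
\[
|D|\le2\Delta_1+K^{52}mh\le K^{140}h^2 .
\]
This proves \eqref{eq:confined}. \qed

\subsection{Proof of Proposition \ref{prop:clt}}

As in \cite{CD,DJP}, we approximate the free energy by a sum of independent terms. The main point is a lower bound on their variances. For this we use slabs that are just thin enough for the Brownian coupling to be accurate. Put
\[
g=\lfloor h/K\rfloor,\qquad\sigma=\ell^{1/2}g^{1/3}\asymp hK^{-1/3},\qquad w=\ell g^{2/3}\asymp h^2K^{-2/3}.
\]
Choose $0=j_0<\dots<j_q=n$ with gaps in $[g,2g]$. Then $q=(n/h)N^{o(1)}$, which is at least a positive power of $N$. For $0<a<q$, let $V_a$ be the set of integer points $(x,j_a)$ with $|D|\le K^{140}h^2$. Let $V_0=\{(1,0)\}$ and $V_q=\{(N,n)\}$. Since $K^{140}h^2=o(\ell g)$, these sets lie in the rectangle, and each is to the right of the previous one.

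For $(p,p')\in V_{a-1}\times V_a$, let $Y_a(p,p')$ be $\bar F(p,p')$ truncated to $[-K^{300}h,K^{300}h]$. The functions $Y_a$ are independent, and they are increasing in the weights. By \eqref{eq:Jbounds} and \eqref{eq:crude}, w.o.p.\ no truncation occurs. By \eqref{eq:confined},
\[
\Phi=\log\sum_{p_0\in V_0,\dots,p_q\in V_q}\exp\sum_aY_a(p_{a-1},p_a)
\]
differs from $\bar F((1,0),(N,n))$ by at most $\log2$ w.o.p., and hence by $O(1)$ in $L^2$.

Group the slabs into $R=\lfloor q^{1/4}\rfloor$ blocks, each of $(1+o(1))q/R$ consecutive slabs. Define $\Phi_e$ by the same formula for block $e$, summing also over its two endpoints. Moving the first point of a block changes only one term $Y_a$, and $|V_a|\le N$. Therefore
\begin{equation}\label{eq:blocks}
\Big|\Phi-\sum_{e=1}^R\Phi_e\Big|\le RhN^{o(1)}.
\end{equation}
The bounded differences inequality gives
\begin{equation}\label{eq:fourth}
\E(\Phi_e-\E\Phi_e)^4\le(h^2q/R)^2N^{o(1)}.
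\end{equation}

\begin{lemma}\label{lem:slab}
Let slab $a$ belong to block $e$, with $3\le a\le q-2$, and let $\omega_a$ denote its weights. Then, uniformly in $a$,
\[
\Var\big(\E[\Phi_e\mid\omega_a]\big)\ge h^2N^{-o(1)}.
\]
\end{lemma}

\begin{proof}
Put $\Xi(p,p')=(F(p,p')-2\beta\sqrt{tu})/(\beta\sigma)$, so that $\bar F=-\beta J+\beta\sigma\Xi$. Let $y_0=\sqrt{\log N}$. All the pairs in this proof have height $u\asymp g$ and width $t\asymp\ell g$. For these the error in \eqref{eq:couple} is $o(\sigma)$, so \eqref{eq:LR} gives
\begin{equation}\label{eq:tails}
ce^{-Cy^{3/2}}\le\PP(\Xi\ge y)\le\PP(|\Xi|\ge y)\le Ce^{-cy^{3/2}},\qquad1\le y\le3y_0 .
\end{equation}

Divide $V_{a-1}$ and $V_a$ into intervals of length at most $w$, so that there are at most $K^{282}$ pairs $(I,I')$ of intervals. For each pair, take the straight line through the left ends of $I$ and $I'$, and choose four lattice points within bounded horizontal distance of it. The points $o_-$ and $o_+$ lie $g$ rows below and $g$ rows above the slab. The points $o_1$ and $o_2$ lie at about one third and two thirds of its height. Apply \eqref{eq:J} with $\ell$ replaced by the number of columns per row along the line, which is $(1+o(1))\ell$. For $p\in I$ and $p'\in I'$, each pair in the next two displays then has $J=O(w^2/(h^2g))=O(\sigma)$. The linear terms cancel, so superadditivity of $F$ gives
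\begin{align}
\Xi(o_-,o_+)&\ge\Xi(o_-,p)+\Xi(p,p')+\Xi(p',o_+)-C,\label{eq:extend}\\
\Xi(p,p')&\ge\Xi(p,o_1)+\Xi(o_1,o_2)+\Xi(o_2,p')-C.\label{eq:plant}
\end{align}

We first bound the maximum of $\Xi$ by extending paths, as in \cite{BSS}. Use \eqref{eq:extend} with the maximizer of $\Xi$ on $I\times I'$. Given $\omega_a$, the two outer terms are both at least $-C$ with probability at least $\frac12$. Hence $\PP(\max_{I\times I'}\Xi\ge y_0)\le Ce^{-cy_0^{3/2}}$. Since $\log K=o(y_0^{3/2})$, a union bound gives
\begin{equation}\label{eq:sup}
\PP\Big(\max_{V_{a-1}\times V_a}\Xi\ge y_0\Big)=o(1).
\end{equation}

Write $\Phi_e=\log\sum_{p,p'}\exp(\Gamma(p,p')+Y_a(p,p'))$, where $\Gamma$ depends only on the other slabs. Let $(p_*,p_*')$ maximize $\Gamma-\beta J$, and let $\Phi_*$ be the maximum. Choose a deterministic pair $(I,I')$ that contains $(p_*,p_*')$ with probability at least $K^{-282}$, and for this pair put
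\[
\mathcal P=\{\Xi(o_1,o_2)\ge3y_0\}.
\]
This is an increasing event that depends only on the middle third of the slab. By \eqref{eq:tails}, $\PP(\mathcal P)\ge N^{-o(1)}$. By Harris's inequality and Strassen's theorem there is a coupling $\omega_a\le\omega_a^+$, independent of the other slabs, in which $\omega_a^+$ has the law of $\omega_a$ given $\mathcal P$. The corresponding free energies always satisfy $\Phi_e\le\Phi_e^+$.

Condition on the other slabs, and suppose that $(p_*,p_*')\in I\times I'$. With probability $1-o(1)$, no truncation occurs in $\omega_a$ or in $\omega_a^+$. By \eqref{eq:sup}, with probability $1-o(1)$ we have $\Phi_e\le\Phi_*+\beta\sigma y_0+2\log N$. The outer thirds of $\omega_a^+$ have their original law. So \eqref{eq:plant} and \eqref{eq:tails} give $\Phi_e^+\ge\Phi_*+2\beta\sigma y_0$ with probability $1-o(1)$. It follows that $\E[\Phi_e\mid\mathcal P]-\E\Phi_e\ge K^{-282}\sigma$, and
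\[
\Var\big(\E[\Phi_e\mid\omega_a]\big)\ge\PP(\mathcal P)\big(\E[\Phi_e\mid\mathcal P]-\E\Phi_e\big)^2\ge h^2N^{-o(1)}.\qedhere
\]
\end{proof}

The slabs are independent, so $\Var\Phi_e\ge\sum_a\Var(\E[\Phi_e\mid\omega_a])$. Lemma \ref{lem:slab} and \eqref{eq:fourth} therefore give $\Var\Phi_e=(h^2q/R)N^{o(1)}$ uniformly in $e$. The variables $\Phi_e$ are independent, and
\[
\Var\sum_e\Phi_e=h^2qN^{o(1)}=nhN^{o(1)},\qquad
\frac{\sum_e\E(\Phi_e-\E\Phi_e)^4}{(\Var\sum_e\Phi_e)^2}\le\frac{N^{o(1)}}R\longrightarrow0 .
\]
By Lyapunov's theorem, $\sum_e\Phi_e$ is asymptotically normal. The error in \eqref{eq:blocks} is at most $q^{1/4}hN^{o(1)}$, which is negligible compared with the standard deviation $q^{1/2}hN^{o(1)}$. The variance estimate and the normal limit therefore pass to $\Phi$, and then to $\log Z_{N,n}$. \qed

\begin{thebibliography}{EYY}

\bibitem[Al]{Al} K.~S. Alexander. Approximation of subadditive functions and convergence rates in limiting-shape results. \emph{Ann. Probab.} 25 (1997).

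\bibitem[ABC]{ABC} A.~Auffinger, J.~Baik and I.~Corwin. Universality for directed polymers in thin rectangles. arXiv:1204.4445.

\bibitem[BS]{BS} J.~Baik and T.~M. Suidan. A GUE central limit theorem and universality of directed first and last passage site percolation. \emph{Int. Math. Res. Not.} (2005), 325--337.

\bibitem[BSS]{BSS} R.~Basu, V.~Sidoravicius and A.~Sly. Last passage percolation with a defect line and the solution of the slow bond problem. arXiv:1408.3464.

\bibitem[BM]{BM} T.~Bodineau and J.~B. Martin. A universality property for last-passage percolation paths close to the axis. \emph{Electron. Commun. Probab.} 10 (2005), 105--112.

\bibitem[BJ]{BJ} P.~Bougerol and T.~Jeulin. Paths in Weyl chambers and random matrices. \emph{Probab. Theory Related Fields} 124 (2002).

\bibitem[CD]{CD} S.~Chatterjee and P.~S. Dey. Central limit theorem for first-passage percolation time across thin cylinders. \emph{Probab. Theory Related Fields} 156 (2013).

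\bibitem[CN]{CN} F.~Comets and V.-L. Nguyen. Localization in log-gamma polymers with boundaries. \emph{Probab. Theory Related Fields} 166 (2016).

\bibitem[CH]{CH} I.~Corwin and A.~Hammond. Brownian Gibbs property for Airy line ensembles. \emph{Invent. Math.} 195 (2014).

\bibitem[DJP]{DJP} P.~S. Dey, M.~Joseph and R.~Peled. Longest increasing path within the critical strip. arXiv:1808.08407.

\bibitem[EYY]{EYY} L.~Erd\H{o}s, H.-T. Yau and J.~Yin. Rigidity of eigenvalues of generalized Wigner matrices. \emph{Adv. Math.} 229 (2012).

\bibitem[GJ]{GJ} P.~Gon\c{c}alves and M.~Jara. Nonlinear fluctuations of weakly asymmetric interacting particle systems. \emph{Arch. Ration. Mech. Anal.} 212 (2014).

\bibitem[KQ]{KQ} A.~Krishnan and J.~Quastel. Tracy--Widom fluctuations for perturbations of the log-gamma polymer in intermediate disorder. \emph{Ann. Appl. Probab.} 28 (2018).

\bibitem[LR]{LR} M.~Ledoux and B.~Rider. Small deviations for beta ensembles. \emph{Electron. J. Probab.} 15 (2010).

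\bibitem[MZ]{MZ} S.~McKeown and X.~Zhang. Near-the-axis universality in last passage percolation. arXiv:2509.25059.

\bibitem[OY]{OY} N.~O'Connell and M.~Yor. A representation for non-colliding random walks. \emph{Electron. Commun. Probab.} 7 (2002), 1--12.

\bibitem[Ra]{Ra} J.~Ransford. Universality of directed polymers in the intermediate disorder regime. arXiv:2304.04871.

\bibitem[Sa]{Sa} A.~I. Sakhanenko. Rate of convergence in the invariance principle for variables with exponential moments that are not identically distributed (in Russian). \emph{Trudy Inst. Mat.} 3, Nauka, Novosibirsk (1984).

\bibitem[Su]{Su} T.~Suidan. A remark on a theorem of Chatterjee and last passage percolation. \emph{J. Phys. A} 39 (2006).

\bibitem[Ta]{Ta} M.~Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES} 81 (1995).

\bibitem[TW]{TW} C.~A. Tracy and H.~Widom. Level-spacing distributions and the Airy kernel. \emph{Comm. Math. Phys.} 159 (1994).

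\bibitem[Za]{Za} A.~Yu. Zaitsev. The accuracy of strong Gaussian approximation for sums of independent random vectors. \emph{Russian Math. Surveys} 68 (2013).

\end{thebibliography}

\end{document}
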